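# The Memory Cost of Optimal Active Learning for Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst divides $T$ samples among $G$ groups with unknown variances, in order to minimize the $p$-norm of the variances of the sample means. Aznag, Cummings and Elmachtoub showed that the optimal regret is $\tilde\Theta(T^{-2})$ for finite $p$ and $\tilde\Theta(T^{-3/2})$ for $p=\infty$. Their policy maintains an estimate of every variance. We ask how much a policy must remember to attain these rates. We model the policy as a randomized, time-invariant finite-state machine that cannot reread its data. We assume data in $[0,1]$ and a known positive lower bound on the variances.

For finite $p$, and $T$ at least a fixed power of $G$, we prove that $\Theta(G\log T)$ states are necessary and sufficient. This is $\log_2G+\log_2\log T+O(1)$ bits, far too few to hold accurate variance estimates. For $p=\infty$ and fixed $G$, the requirement is $\Theta(\log\log T)$ bits for general bounded data, but only $(1+o(1))\log_2\log\log T$ bits for binary data. All lower bounds apply to machines designed for a single horizon.

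## 1 Introduction

An analyst who wants reliable estimates for every group of a population should sample the noisy groups more often. Under the $p$-norm objective of [1], the right share for group $g$ is proportional to $\sigma_g^{2p/(p+1)}$. The standard policies estimate each $\sigma_g$ and steer the sample counts toward the resulting shares. Storing these estimates and counts takes at least order $G\log T$ bits.

The objective, however, depends only on where the samples were taken. It never asks the policy for a variance. Moreover, the device that chooses the next group may forward its data to the analyst and keep almost nothing. This raises a question: *must an optimal policy know the variances, and if not, how much must it remember?*

The exponent in the optimal share suggests that the answer depends on the norm. The long-run frequencies of a finite Markov chain are rational functions of its transition probabilities. The optimal share is a rational function of the variances when $p=\infty$, and for no finite $p$.

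### 1.1 Our contributions

All results concern data in $[0,1]$ with variances at least a known $v_0\in(0,1/4)$.

- **An optimal policy that does not estimate variances.** For finite $p$ and $T\ge G^2$, our policy Ruin-Pad has normalized regret $O(G/T)$ with $O(G\log T)$ states (Theorem 1). An estimate read from its state could not resolve a variance beyond order $1/(G\log T)$.
- **A matching lower bound.** With $m$ states per group, the normalized regret for finite $p$ is at least $e^{-O(m)}$, up to a polynomial factor in $G$ and an additive $T^{-2}$ (Theorem 2). The main tool is a pumping lemma, which shows that a small machine cannot be accurate at one horizon only.
- **A reversal for the infinite norm.** The infinite norm has the slower regret rate. On binary data, it nevertheless needs exponentially fewer states (Theorems 3 and 4). This advantage does not extend to general bounded data (Theorem 5).

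| Norm | Data | Normalized regret | States sufficient | States necessary |
|---|---|---|---|---|
| $p<\infty$ | binary or $[0,1]$ | $O(G/T)$ | $O(G\log T)$ | $\Omega(G\log T)$ |
| $p=\infty$ | binary | $O(T^{-1/2})$ | $O(\log\log T)$ | $\Omega\left(\frac{\log\log T}{\log\log\log T}\right)$ |
| $p=\infty$ | $[0,1]$ | $O(T^{-1/2})$ | $O(\log T)$ | $\Omega\left(\left(\frac{\log T}{\log\log T}\right)^{1/3}\right)$ |

*Table 1: Memory needed for the optimal rate in $T$. Constants depend on $p$ and $v_0$. The first row assumes that $T$ is large and $T\ge G^{50}$. The other rows fix $G$.*

### 1.2 Related work

The problem with $p=\infty$ was studied in [3, 4] and extended to all $p$ in [1]. Later work sharpened the upper bounds [5] and proved local minimax lower bounds [2]. These papers place no limit on memory. Their upper bounds contain logarithmic factors in $T$ that ours do not, although [1, 4, 5] allow unbounded data.

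Our memory model is that of Hellman and Cover [6], surveyed in [7]. Bandits with little memory have been studied for reward maximization [8, 9]. Zelen's play-the-winner rule [10] is an early design whose allocation adapts to parameters that it never estimates. Leighton and Rivest [11] used the Markov chain tree theorem to prove lower bounds for finite-memory estimation, and we use it too. To our knowledge, the memory needed for optimal regret in multi-group mean estimation has not been determined in this literature.

Ruin-Pad borrows from Bernoulli factories, which turn a coin of unknown bias into a coin whose bias is a given function of it. Finite automata can do this only for rational functions [12, 13]. We use power series as in [14, 15], random walks with growing cutoffs and changing scales as in Huber [16], and rarely invoked corrections as in Rhee and Glynn [17]. A factory controls the law of its output. Here we must control the *number of samples that the factory consumes*, because those samples are the allocation. Our policy for $p=\infty$ uses a vector version of Morris's counter [18]. Lemma 7 is a classical estimate in rational approximation; see Gonchar [19] for sharp asymptotics.

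## 2 Problem formulation

Group $g\in[G]$, with $G\ge2$, has distribution $\mathcal D_g$ and variance $v_g=\sigma_g^2$. Let $\mathcal H$ be the class of distributions on $[0,1]$ with variance at least $v_0$. Let $\mathcal B\subset\mathcal H$ consist of its Bernoulli members.

If group $g$ has been sampled $n_{g,T}$ times after $T$ steps, the loss is $R_{p,T}=\|(v_g/n_{g,T})_g\|_p$. Put $\alpha=p/(p+1)$, with $\alpha=1$ for $p=\infty$. By [1, Lemma 1], the minimum $R^*_{p,T}$ over real allocations of $T$ samples is attained at the shares
$$\lambda_g^*=\frac{v_g^\alpha}{\sum_h v_h^\alpha}.$$
We measure a policy $\pi$ by its worst-case normalized regret,
$$\mathrm{Reg}_{p,T}(\pi,\mathcal H)=\sup_{\mathcal D\in\mathcal H^G}\frac{\mathbb E[R_{p,T}]}{R^*_{p,T}}-1,$$
and similarly for subclasses. In this normalization, the rates of [1] are $1/T$ and $T^{-1/2}$.

**Definition 1.** An *$N$-state policy* consists of a set $\mathcal S$ of $N$ states, a label $\ell:\mathcal S\to[G]$, an initial law $\nu$, and a transition kernel $Q$. At time $t\ge0$, it draws $Y_t\sim\mathcal D_{\ell(S_t)}$ and moves to $S_{t+1}\sim Q(S_t,Y_t;\cdot)$.

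The policy may be designed with knowledge of $p,G,v_0$ and $T$. Any clock must be part of its state. Finite regret requires $N\ge G$, which we assume.

With $\lambda_g=n_{g,T}/T$, substitution gives
$$\frac{R_{p,T}}{R^*_{p,T}}=\Big(\sum_g\lambda_g^*(\lambda_g^*/\lambda_g)^p\Big)^{1/p},\tag{1}$$
read as $\max_g\lambda_g^*/\lambda_g$ when $p=\infty$.

**Lemma 1.** *On every instance, $\mathbb E(\lambda_g-\lambda_g^*)^2$ is at most the normalized regret. For $p=\infty$, so is $\mathbb E|\lambda_g-\lambda_g^*|$.*

*Proof.* By Jensen's inequality, (1) is at least $\sum_h(\lambda_h^*)^2/\lambda_h=1+\sum_h(\lambda_h-\lambda_h^*)^2/\lambda_h$. If $p=\infty$ and (1) equals $1+r$, then $\lambda_h\ge(1-r)\lambda_h^*$ for all $h$. Hence $|\lambda_g-\lambda_g^*|\le\sum_h(\lambda_h^*-\lambda_h)^+\le r$. ∎

Thus $\lambda_g$ is an estimator of $\lambda_g^*$ based on $T$ observations. For fixed $G$, the usual two-point bound shows that the rates $1/T$ and $T^{-1/2}$ cannot be improved on $\mathcal B$, even with unlimited memory.

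The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $p$ and $v_0$.

## 3 The Ruin-Pad algorithm

Ruin-Pad visits the groups in cyclic order and forgets everything between visits. It aims to make the expected length of a visit proportional to $v^\alpha$, where $v$ is the variance of the visited group. Write $u=1-v$. A visit is built from three routines.

- **Pad$(M)$** takes a geometric number of samples, supported on $\{0,1,\dots\}$ with mean $M$. It uses one state.
- **Coin** takes two samples $Y,Y'$. After the first, it records "heads" with probability $(1-Y^2)/2$, "pending" with probability $Y/2$, and "tails" otherwise. After the second, "pending" becomes heads with probability $Y'$ and tails otherwise. It uses four states and shows heads with probability $u/2$.
- **Walk$(K,r,k)$** starts at $k$ and runs until it reaches $0$ or $K$. Each step runs Coin once and then picks one of three options. With probability $1/2$, it moves down if the coin shows heads. With probability $r/4$, it moves up. Otherwise it stays. Thus it moves down with probability $u/4$ and up with probability $r/4$.

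**Algorithm 1 (Ruin-Pad).** Sample each group once. Then visit the groups cyclically, each visit consisting of the following steps.

1. Take one sample.
2. *Base stage.* With probability $\omega_k$, for $1\le k<K_0$, run Walk$(K_0,r_0,k)$, followed by Pad$(\Lambda)$ if the walk ends at $K_0$. With the remaining probability $\omega_0$, run Pad$(\Lambda-\Lambda_0/\omega_0)$.
3. *Correction stages.* For $j=1,\dots,J$, do the following with probability $w_j$. Draw $k$ uniformly from $\{0,\dots,K_j-1\}$, and a sign with mean $\varepsilon_{j,k}$. Run Walk$(K_j,r_j,k)$. Then run Pad$(M_j)$ if the sign is $+$ and the walk ends at $0$, or if the sign is $-$ and it ends at $K_j$.

Random choices that take no sample are part of the transition kernel. Appendix A.2 specifies the parameters.

The walk ends at $0$ with probability close to $(u/r)^k$, so the base stage imitates the power series of $\Lambda(1-u)^\alpha$. It errs because the walk is truncated and because the walk itself consumes samples. Each correction stage cancels the first $K_j$ Taylor coefficients of the remaining error, including those of its own sampling cost.

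## 4 Regret upper bound

**Theorem 1.** *Let $p\in[1,\infty]$. For every $m\ge m_0(p,v_0)$, Ruin-Pad can be run with at most $Gm$ states so that, for all $T\ge G^2$,*
$$\mathrm{Reg}_{p,T}(\pi,\mathcal H)\le\begin{cases}C\,(G/T+e^{-cm}),&p<\infty,\\ C\,(G/\sqrt T+e^{-cm}),&p=\infty.\end{cases}$$

The proof is in Appendix A. The cutoffs $K_j$ double, so the last stage determines both the memory and the bias. The probabilities $w_j$ decay fast enough that the visit length has a bounded eighth moment, uniformly in $m$. This is why no factor of $\log T$ appears.

## 5 Lower bound on memory

**Theorem 2.** *Let $p$ be finite. For every $N$-state policy $\pi$ and every $T$,*
$$\mathrm{Reg}_{p,T}(\pi,\mathcal B)+T^{-2}\ge c\,G^{-24}e^{-CN/G}.$$

Theorems 1 and 2 immediately give the following.

**Corollary 1.** *Let $p$ be finite. There are $C_1,T_0$, depending only on $p$ and $v_0$, with the following property. For $T\ge\max(T_0,G^{50})$, the fewest states with which a policy has normalized regret at most $C_1G/T$ is $\Theta(G\log T)$. This holds on both $\mathcal H$ and $\mathcal B$.*

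For fixed $G$ and any fixed $a>0$, even regret $T^{-a}$ requires $\Omega(\log T)$ states.

The difficulty in Theorem 2 is the single horizon. Expected counts at time $T$ are polynomials of degree up to $T$ in the unknown parameter, and a machine might behave differently early and late. Appendix B shows that if the counts concentrate at time $T$, they grow almost linearly before $T$. This yields a rational approximation of $x^\alpha$ whose degree is the number of states assigned to one group.

## 6 The infinite norm

In this section and Appendix C, constants may also depend on $G$.

For $p=\infty$, the target $v_g$ is easy to simulate when the data take finitely many values: an event of probability $(Y-Y')^2$ has unconditional probability $2v_g$. The remaining obstacle is that the two samples used to generate the event distort the allocation. We record these samples as a *debt* and cancel the debt against later padding.

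Put $\Gamma=G/(2v_0)$, $B=(4\Gamma)^5$, $B_0=0$, and $B_j=B^{1.1^{j-1}}$ for $j\ge1$. The policy stores a level $j\le J$ and a debtor $g$, which represent the debt vector $B_je_g$.

**Algorithm 2 (Debt-Pad).** Sample each group once and set the level to $0$. Then repeat the following round.

1. Choose a group $h$ uniformly.
2. If the level is $j<J$, raise it by one with probability $2/(B_{j+1}-B_j)$. If it is raised, make $h$ the debtor with probability $1-B_j/B_{j+1}$.
3. Take two samples $Y,Y'$ from $h$, and let $j'$ be the current level. With probability $(Y-Y')^2$, make a *payment*: if $h$ is the debtor, reset the level to $0$; otherwise run Pad$(B_{j'})$ on $h$.

**Theorem 3.** *Let $\mathcal H_{\mathcal Y}$ be the members of $\mathcal H$ supported on a known finite set $\mathcal Y$. For $T\ge G^2$, Debt-Pad can be run with $O(|\mathcal Y|G^2\log\log T)$ states so that $\mathrm{Reg}_{\infty,T}(\pi,\mathcal H_{\mathcal Y})\le C/\sqrt T$.*

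**Theorem 4.** *If an $N$-state policy satisfies $\mathrm{Reg}_{\infty,T}(\pi,\mathcal B)\le L/\sqrt T$ for some $T$ and some $L\ge2$, then $\log T\le N^{CN}\log L$.*

**Theorem 5.** *For every $N$-state policy and every $T$,*
$$\mathrm{Reg}_{\infty,T}(\pi,\mathcal H)+T^{-1}\ge\exp(-CN^3\log N).$$

Together with Theorem 1, these give the last two rows of Table 1. The lower bounds in the table are unchanged if polylogarithmic factors are allowed in the regret.

## 7 Conclusion

For bounded data with a known variance floor, optimal allocation takes far less memory than accurate estimation of the variances. For finite $p$, we determined the number of states up to a constant factor. For $p=\infty$, we determined the number of bits to first order on binary data and up to a constant factor on bounded data, but gaps remain in the number of states. Our constants are large when $v_0$ is small. The optimal dependence on $v_0$ and the case of unbounded data remain open.

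## A Proof of Theorem 1

### A.1 From cycles to regret

We write $\|\cdot\|_8$ for the $L^8$ norm of a random variable, and $|Z|=\sum_gZ_g$.

**Lemma 2.** *Suppose a policy samples each group once and then runs i.i.d. cycles. Let $Z$ be the count vector of a cycle, and put $q_g=\mathbb EZ_g/\mathbb E|Z|$. Assume that, on a given instance in $\mathcal H^G$ and for all $g$,*
$$|Z|\ge k_0\ge1,\qquad\|Z_g\|_8\le\bar z,\qquad|q_g/\lambda_g^*-1|\le\beta\le1/4,$$
*where $\bar z\ge1$. Let $T\ge\max(G,k_0)$ and $\zeta=\bar zG/\sqrt{k_0T}$. The normalized regret is at most $C(\zeta^2+\beta^2+TG\zeta^8)$ for finite $p$. It is at most $C(G^{1/8}\zeta+\beta+TG\zeta^8)$ for $p=\infty$.*

*Proof.* Since $c/G\le\lambda_g^*\le C/G$, the variable $W=Z_g+q_g|Z|$ satisfies $\|W\|_8\le C\bar z$. At most $k=\lceil T/k_0\rceil$ cycles start by time $T$.

The difference $n_{g,T}-q_gT$ has three parts. The initial samples contribute $1-q_gG$. The completed cycles contribute a partial sum of i.i.d. centered copies of $Z_g-q_g|Z|$. The unfinished cycle contributes at most the largest of $k$ copies of $W$. The Doob and Marcinkiewicz–Zygmund inequalities give
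$$\|n_{g,T}-q_gT\|_8\le C+C\bar z\sqrt k+C\bar zk^{1/8}\le C\bar z\sqrt{T/k_0}.$$
Hence $x_g=\lambda_g/\lambda_g^*-1$ satisfies $|x_g|\le\beta+y_g$, with $\|y_g\|_8\le C\zeta$.

The event $\max_g|x_g|>1/2$ has probability at most $CG\zeta^8$. On it, (1) is at most $T$, because every group has been sampled. Off it, (1) is at most $1+2\max_g|x_g|$ for $p=\infty$. For finite $p$, we use $(1+x)^{-p}\le1-px+Cx^2$ and $\sum_g\lambda_g^*x_g=0$ to bound (1) by $1+C\sum_g\lambda_g^*x_g^2$. Taking expectations proves both claims. ∎

### A.2 The length of a visit

For a power series $f(u)=\sum_if_iu^i$, let $[f]_r=\sup_i|f_i|r^i$. This is the largest absolute coefficient of $f$ in the variable $\rho=u/r$. If $f$ vanishes to order $K$ at zero and $r'\le r$, then
$$[f]_{r'}\le(r'/r)^K[f]_r.\tag{2}$$

Let $1/2\le r<1$, $u<r$ and $0\le k<K$. Write $h_k$ for the probability that Walk$(K,r,k)$ ends at $0$, and $t_k$ for its expected number of samples. The gambler's ruin formulas give
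$$h_k=\frac{\rho^k-\rho^K}{1-\rho^K},\qquad t_k=\frac8r\cdot\frac{K(1-h_k)-k}{1-\rho}.$$
The series $(1-h_k)/(1-\rho)=(1+\dots+\rho^{k-1})/(1-\rho^K)$ has coefficients in $\{0,1\}$. Also, $d_k:=\rho^k-h_k=\rho^K(1-\rho^k)/(1-\rho^K)$. Therefore
$$[t_k]_r\le16K,\qquad[d_k]_r\le1,\qquad d_k\text{ vanishes to order }K.\tag{3}$$

**Lemma 3.** *Consider a correction stage with parameters $K,r,w$ and $M=34K^3\Lambda$, where $\Lambda\ge1$. Let $[f]_r\le\Lambda w$. The sign means can be chosen so that, for all $u<r$, the expected length of the stage is*
$$wM/2+f(u)-e(u),$$
*where $e$ vanishes to order $K$ and $[e]_r\le17K^2\Lambda w$.*

*Proof.* Let $\bar t=K^{-1}\sum_{k<K}t_k$. With sign means $\varepsilon_k$, the expected length is
$$w\Big(\frac M2+\bar t+\sum_{k<K}a_k(2h_k-1)\Big),\qquad a_k=\frac{M\varepsilon_k}{2K}.$$
Expand $f/w-\bar t=\sum_ib_i\rho^i$. By (3), $|b_i|\le17K\Lambda$. Set $a_k=b_k/2$ for $1\le k<K$, and $a_0=b_0+\sum_{1\le k<K}b_k/2$. Then $|a_k|\le17K^2\Lambda$, so $|\varepsilon_k|\le1$ as required.

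Since $h_0=1$, we have $\sum_ka_k(2h_k-1)=\sum_{k<K}b_kh_k$. The error is therefore
$$e=w\Big(\sum_{i\ge K}b_i\rho^i+\sum_{1\le k<K}b_kd_k\Big),$$
and (3) gives the claim. ∎

We now fix the parameters. Let $\gamma=v_0/3$ and
$$r_j=e^{-2\gamma+(3/4)^j\gamma},\qquad K_j=2^jK_0,\qquad\Lambda=K_0^5,$$
$$w_j=17K_0^{-4}2^{-32(j-1)},\qquad M_j=34K_j^3\Lambda,\qquad\Lambda_0=1+\sum_{j=1}^Jw_jM_j/2.$$
Then $1/2\le r_j<1$, and $u/r_j\le e^{-\gamma}$ on $\mathcal H$. Moreover,
$$(r_{j+1}/r_j)^{K_j}=\exp\big(-\gamma K_0(3/2)^j/4\big),\qquad\Lambda_0\le1+2400\Lambda/K_0.$$
We can thus choose an integer $K_0$, depending only on $v_0$, such that $w_1\le1$ and
$$(r_1/r_0)^{K_0}\le K_0^{-4},\qquad\sup_{j\ge1}17K_j^2(r_{j+1}/r_j)^{K_j}\le2^{-32},\qquad\Lambda_0\le(1-r_0)\Lambda.\tag{4}$$

Define $\omega_k$ for $k\ge1$ by $(1-u)^\alpha=1-\sum_{k\ge1}\omega_k(u/r_0)^k$. These numbers are nonnegative and sum to $1-(1-r_0)^\alpha\le r_0$. Hence $\omega_0=1-\sum_{1\le k<K_0}\omega_k\ge1-r_0$. By (4), all pad means in the base stage are nonnegative.

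**Lemma 4.** *For suitable sign means, the length $\tau$ of a visit satisfies, uniformly over $\mathcal H$ and $J\ge1$,*
$$|\mathbb E\tau-\Lambda v^\alpha|\le Ce^{-cK_J},\qquad\|\tau\|_8\le C.$$

*Proof.* The base stage has expected length
$$\Lambda-\Lambda_0+\sum_{1\le k<K_0}\omega_k(t_k-\Lambda h_k)=\Lambda v^\alpha-\Lambda_0-f_1(u),$$
where, with $\rho=u/r_0$,
$$f_1=-\Lambda\Big(\sum_{k\ge K_0}\omega_k\rho^k+\sum_{1\le k<K_0}\omega_kd_k\Big)-\sum_{1\le k<K_0}\omega_kt_k.$$
By (2)–(4), $[f_1]_{r_1}\le\Lambda K_0^{-4}+16K_0=\Lambda w_1$.

Apply Lemma 3 to $f_j$ in stage $j$, and call the resulting error $f_{j+1}$. By (2) and (4), $[f_{j+1}]_{r_{j+1}}\le\Lambda w_{j+1}$, so the induction continues. The expected lengths telescope:
$$\mathbb E\tau=1+(\Lambda v^\alpha-\Lambda_0-f_1)+\sum_{j=1}^J\Big(\frac{w_jM_j}2+f_j-f_{j+1}\Big)=\Lambda v^\alpha-f_{J+1}(u).$$
Lemma 3 gives $|f_{J+1}(u)|\le17K_J^2\Lambda\sum_{i\ge K_J}e^{-\gamma i}$, which proves the first bound.

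Every walk has upward drift at least $c$. Its mean duration is thus at most $CK_j$ from every starting point. By the Markov property, the $L^8$ norm of its duration is also at most $CK_j$. Pad$(M_j)$ has $L^8$ norm at most $CK_j^3$. Stage $j$ therefore contributes at most $Cw_j^{1/8}K_j^3\le C2^{-j}$ to $\|\tau\|_8$, and the base stage contributes at most $C$. ∎

### A.3 Putting everything together

Stage $j\ge1$ stores a position, a sign and the state of Coin, and has one padding state. It uses at most $8K_j$ states. Including the base stage and the initial samples, each group needs at most $20K_J$ states. Take the largest $J$ with $20K_J\le m$, so that $K_J\ge m/40$.

Let a cycle be one visit to each group. By Lemma 4, Lemma 2 applies for $m\ge m_0$ with $k_0=G$, $\bar z=C$ and $\beta=Ce^{-cm}$. Then $\zeta=C\sqrt{G/T}$. Finally, $TG\zeta^8\le CG^5/T^3\le CG/T$ when $T\ge G^2$. ∎

## B Proof of Theorem 2

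We use two standard facts.

**(T) The Markov chain tree theorem** [11, 20]. Suppose a finite chain has exactly one closed class. The stationary probability of $x$ is proportional to the total weight of the spanning trees directed toward $x$. The weight of a tree is the product of its transition probabilities.

**(P) Growth of polynomials.** Let $I,I'$ be fixed nondegenerate compact intervals. Every polynomial $Q$ of degree at most $d$ satisfies $\max_{I'}|Q|\le C^{d+1}\|Q\|_{L^2(I)}$, with $C=C(I,I')$. This follows by expanding $Q$ in the Legendre polynomials of $I$.

### B.1 A pumping lemma

In Lemmas 5 and 8, $(S_t)$ is a time-homogeneous Markov chain on $N$ states with any initial law. We fix a function $f$ with $|f|\le1$ and write $A_t=\sum_{s<t}f(S_s)$.

**Lemma 5.** *Suppose $\mathbb E|A_n-\phi(S_0,S_n)|\le\epsilon n$ for some function $\phi$ and some $\epsilon\ge1/n$. Then, for all $t\le n$,*
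$$\mathbb E\big|A_t-\tfrac tnA_n\big|\le26N^2\epsilon^{1/3}n.$$

*Proof.* The claim is trivial if $\epsilon>1$, so assume $\epsilon\le1$.

*Step 1: deleting a loop.* Put $W_d=A_{n+d}-\phi(S_0,S_{n+d})$. For $0\le s<s'\le n$, we claim that
$$\mathbb E\Big[\big|W_{s'-s}-(A_{s'}-A_s)\big|\,\mathbf 1\{S_s=S_{s'}\}\Big]\le\epsilon n.\tag{5}$$
Let $\psi(x_0,a,x)=\mathbb E_x|a+A_{n-s}-\phi(x_0,S_{n-s})|$. By the Markov property at time $s'$, the left side of (5) equals $\mathbb E[\psi(S_0,A_s,S_s)\mathbf 1\{S_s=S_{s'}\}]$. Dropping the indicator leaves $\mathbb E|A_n-\phi(S_0,S_n)|$, by the Markov property at time $s$.

*Step 2: approximate additivity.* Let $h=\lceil\epsilon^{1/3}n\rceil\le2\epsilon^{1/3}n$ and $K=\lfloor n/h\rfloor\le\epsilon^{-1/3}$. Write $a_i=A_{ih}$ and $x_i=S_{ih}$, and put
$$E=\sum_{0\le i<i'\le K}\big|W_{(i'-i)h}-(a_{i'}-a_i)\big|\,\mathbf 1\{x_i=x_{i'}\}.$$
By (5), $\mathbb EE\le K^2\epsilon n\le\epsilon^{1/3}n$.

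Fix $k,l\ge0$ with $k+l\le K$, and consider the pairs $(x_i,x_{i+l})$ for $0\le i\le k$. Starting from $i=0$, jump to the last index with the same pair, advance by one, and repeat until $k$ is reached. This partitions $[0,k]$ into intervals whose endpoints carry equal pairs, together with at most $N^2$ single steps.

On such an interval $[i,i']$, both $a_{i'}-a_i$ and $a_{i'+l}-a_{i+l}$ are compared with $W_{(i'-i)h}$ by a term of $E$. On a single step, the two increments differ by at most $2h$. Summing gives
$$|a_{k+l}-a_k-a_l|\le\Delta:=2E+2N^2h.\tag{6}$$

*Step 3: linearity.* The sequence $b_k=a_k-(k/K)a_K$ also satisfies (6), and $b_K=0$. Let $|b_k|=\Phi$ be maximal. If $2k\le K$, then $\Phi\ge|b_{2k}|\ge2\Phi-\Delta$. Otherwise $|b_{K-k}|\ge\Phi-\Delta$, so $\Phi\ge|b_{2(K-k)}|\ge2\Phi-3\Delta$. In both cases $\Phi\le3\Delta$.

Finally, $A_t-(t/n)A_n$ differs from $b_{\lfloor t/h\rfloor}$ by at most $4h$, and $\mathbb E[3\Delta+4h]\le26N^2\epsilon^{1/3}n$. ∎

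### B.2 From one horizon to a rational function

**Lemma 6.** *Fix an $N$-state policy, a horizon $T$, a group $g$ with $m$ states, and the distributions of the other groups. Let $\epsilon\ge1/T$ and suppose $\delta:=12N\epsilon^{1/6}\le1/4$.*

*There are polynomials $U,V$ in the transition probabilities out of those $m$ states, with nonnegative coefficients and degree at most $m$, that have the following property. Whenever $\mathcal D_g$ and $\lambda\in[0,1/2]$ satisfy $\mathbb E|n_{g,T}/T-\lambda|\le\epsilon$, we have $V>0$ and*
$$\Big|\frac UV-\frac\lambda{1-\lambda}\Big|\le8\delta.$$

*Proof.* Take $f(x)=\mathbf 1\{\ell(x)=g\}-\lambda$. Lemma 5 with $\phi=0$ gives $|\mathbb EA_t|\le\eta T$ for $t\le T$, where $\eta=36N^2\epsilon^{1/3}$.

Put $\kappa=\eta^{-1/2}<T$ and $z=1-\kappa/T$. Consider the chain that follows the policy with probability $z$ at each step, and otherwise restarts from $\nu$. It has one closed class. Its stationary mass $q$ on the states of group $g$ satisfies
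$$q-\lambda=(1-z)\sum_{t\ge0}z^t\,\mathbb Ef(S_t)=(1-z)^2\sum_{t\ge1}z^{t-1}\mathbb EA_t.$$
Using $|\mathbb EA_t|\le t$ for $t>T$, and $(1+\kappa)e^{-\kappa}\le1/\kappa$, we obtain
$$|q-\lambda|\le\kappa\eta+(1+\kappa)e^{-\kappa}\le2\sqrt\eta=\delta.$$

By (T), $q=U/(U+V)$, where $U$ sums the trees rooted in group $g$ and $V$ sums the rest. A tree uses at most one edge out of each state, which gives the degree bound. Since $q\le3/4$ and $\lambda\le1/2$, the claim follows. ∎

**Lemma 7.** *Let $0<\alpha<1$ and $I=[4v_0,1]$. If $P,Q$ are real polynomials of degree at most $m$, and $Q$ has no zero in $I$, then $\max_I|x^\alpha-P/Q|\ge C^{-m-1}$.*

*Proof.* Let $n=2m+1$, and let $D$ be the divided difference at equally spaced points $x_0,\dots,x_n$ spanning $I$. It annihilates polynomials of degree at most $2m$, and $|DF|\le(2e/|I|)^n\max_I|F|$.

We use the representation
$$x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac x{x+t}\,t^{\alpha-1}dt.$$
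Up to a polynomial in $x$ of degree at most $2m$, the function $xQ(x)^2/(x+t)$ equals $-tQ(-t)^2/(x+t)$. Also $D[1/(x+t)]=-1/\prod_i(x_i+t)$. Hence
$$D[x^\alpha Q^2-PQ]=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{t^\alpha Q(-t)^2}{\prod_i(x_i+t)}\,dt\ge C^{-m-1}\max_IQ^2,$$
where we restricted to $t\in[1,2]$ and used (P). The left side is at most $(2e/|I|)^n\max_IQ^2\cdot\max_I|x^\alpha-P/Q|$. ∎

### B.3 Putting everything together

Some group $g$ has $m\le N/G$ states. Let it be Bernoulli$(\theta)$, and let all other groups be Bernoulli$(1/2)$. With $x=4\theta(1-\theta)\in[4v_0,1]$, we have $\lambda_g^*\le1/2$ and
$$\frac{\lambda_g^*}{1-\lambda_g^*}=\frac{x^\alpha}{G-1}.$$

Put $\epsilon^2=\mathrm{Reg}_{p,T}(\pi,\mathcal B)+T^{-2}$ and $\delta=12N\epsilon^{1/6}$. Suppose that $\delta\le1/4$. Transition probabilities are affine in $\theta$. Lemmas 1 and 6 therefore give a rational function of $\theta$, of degree at most $m$, within $8G\delta$ of $x^\alpha$.

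Average this function with its reflection under $\theta\mapsto1-\theta$. The result is a ratio of polynomials of degree at most $2m$ that are invariant under this reflection. It is thus a rational function of $x$ of degree at most $m$.

Lemma 7 gives $8G\delta\ge C^{-m-1}$, and this also holds if $\delta>1/4$. Since $m\le N/G$ and $N\le Ge^{N/G}$, we get $\epsilon^{1/6}\ge cG^{-2}e^{-CN/G}$. Raising to the twelfth power completes the proof. ∎

## C Upper and lower bounds when $p=\infty$

### C.1 Proof of Theorem 3

Let $J$ be the least level with $B_J\ge B^2T$, so that $J=O(\log\log T)$. The state holds the level, the debtor, the current group, and one of $|\mathcal Y|+2$ phases. Including the initial samples, at most $(|\mathcal Y|+2)G^2(J+1)+G$ states are needed. A cycle ends whenever a round ends at level $0$.

*Moments.* A round that starts at a positive level chooses the debtor and makes a payment with probability at least $1/\Gamma$. This ends the cycle, whether or not the level was raised. Hence the chance of climbing from level $i-1$ to level $i$ within a cycle is at most $2\Gamma/(B_i-B_{i-1})\le4\Gamma/B_i$.

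We have $\prod_{i=1}^jB_i=B_j^{11}/B^{10}$. Also $(4\Gamma)^j\le B_j$, because $j\le5\cdot1.1^{j-1}$. Therefore
$$\mathbb P(\text{the cycle reaches level }j)\le(B/B_j)^{10}.\tag{7}$$
Given that level $j\ge1$ is reached, the samples taken at that level have $L^8$ norm at most $CB_j$. The cycle length thus has $L^8$ norm at most
$$2+C\sum_{j\ge1}B_j(B/B_j)^{5/4}\le C.$$

*Bias.* Below level $J$, step 2 increases the debt vector by exactly $2e_h$ in expectation, given $h$. This offsets the two samples taken in step 3. A payment either adds $B_{j'}e_h$ to the counts in expectation or removes $B_{j'}e_h$ from the debt. It occurs with probability $2v_h$.

Given the start of the round, $j'$ is independent of $h$. So in every round, the expected increase of the counts minus the debt is a scalar multiple of $v=(v_g)_g$. The only exception is a round starting at level $J$, which adds a nonnegative vector of total mass $2$.

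The debt is zero at both ends of a cycle. Summing over its rounds and using (7),
$$\mathbb EZ=\kappa v+d,\qquad\kappa\ge0,\quad d\ge0,\quad|d|\le2\Gamma(B/B_J)^{10}.$$
Since $\mathbb E|Z|\ge2$ and $\lambda_g^*\ge2/\Gamma$, we obtain $|q_g/\lambda_g^*-1|\le\Gamma^2(B/B_J)^{10}\le1/T$. Lemma 2 with $k_0=1$ completes the proof. ∎

### C.2 Proof of Theorem 4

We first transfer concentration at time $T$ to much shorter times.

**Lemma 8.** *Suppose $\mathbb E|A_T|\le L\sqrt T$ with $L\ge1$. For every power of two $t\le T$, some state $x$ satisfies $\mathbb E_x|A_t|\le CN^2L^{1/3}t^{5/6}$.*

*Proof.* Let $T'\in(T/2,T]$ be a power of two. For a power of two $n\le T'$, split $[0,T']$ into blocks of length $n$, and let $\xi_i$ be the increments of $A$ on these blocks. Let $\mu(n)$ be the average of $\mathbb E|\xi_i|/n$ over the blocks. Lemma 5 at horizon $T$ gives $\mu(T')\le CN^2L^{1/3}T^{-1/6}$.

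Condition on the states at the block endpoints and on the path after $T'$. The increments become independent, and their conditional means have the form $\phi(S_{(i-1)n},S_{in})$. Let $\tilde\xi_i$ be the conditionally centered increments. Their sum is $A_T$ minus its conditional mean. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give
$$2L\sqrt T\ge\mathbb E\Big|\sum_i\tilde\xi_i\Big|\ge c\,\mathbb E\Big(\sum_i\tilde\xi_i^2\Big)^{1/2}\ge c\sqrt{n/T'}\sum_i\mathbb E|\tilde\xi_i|.$$
The average of $\mathbb E|\tilde\xi_i|/n$ is therefore at most $CL/\sqrt n$.

For $n\ge2$, apply Lemma 5 at the midpoint of each block, with $\epsilon=\max(1,\mathbb E|\tilde\xi_i|)/n$. Concavity of the cube root yields
$$\mu(n/2)\le\mu(n)+CN^2L^{1/3}n^{-1/6}.$$
Summing over scales gives $\mu(t)\le CN^2L^{1/3}t^{-1/6}$. Some block, and some starting state of that block, does at least as well as the average. ∎

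*Proof of Theorem 4.* Let group 1 be Bernoulli$(\theta)$, and let the others be Bernoulli$(1/2)$. Write $P_\theta$ for the transition matrix. The optimal share of group 1 is $\lambda(\theta)=\chi/(\chi+G-1)$, where $\chi=4\theta(1-\theta)$. The instance belongs to $\mathcal B^G$ for $\theta\in I=[\theta_0,1/2]$, where $\theta_0<1/2$ solves $\theta_0(1-\theta_0)=v_0$. For all $\theta\in(0,1/2]$,
$$2\theta P_{1/2}\le P_\theta\le2P_{1/2},\qquad2\theta/G\le\lambda(\theta)\le4\theta.$$

*Step 1: a gap between scales.* Let $\eta_0=1/(LN)$ and $\eta_{k+1}=\eta_k^{aN^2}$, where $a\ge1$ is a constant chosen below. Let $\mathcal G_k$ be the graph of transitions with $P_{1/2}(x,y)\ge\eta_k$. Call a strongly connected component a *sink* if no edge leaves it.

For some $k<2N$, no sink of $\mathcal G_k$ has an outgoing edge in $\mathcal G_{k+1}$. Otherwise we would obtain $2N$ distinct nonempty sets of states, any two of them nested or disjoint. Such a family has at most $2N-1$ members. Fix such a $k$ and write $\eta=\eta_k$. The implied constants below do not depend on $a$.

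*Step 2: one instance biases every sink.* For a sink $\mathcal C$ of $\mathcal G_k$, let $P_\theta^{\mathcal C}$ be the chain on $\mathcal C$ in which exits are replaced by self-loops. It is irreducible. Let $q_{\mathcal C}(\theta)$ be its stationary mass on the states of group 1.

Put $\theta_1=\eta^N/(8N)$. If $\mathcal C$ has no state of group 1, then $q_{\mathcal C}=0$. Otherwise, from each state of $\mathcal C$, a shortest path in $\mathcal G_k$ to group 1 has probability at least $\eta^N$. This holds for every $\theta$, since the path uses only transitions out of other groups' states. A union bound in stationarity gives $q_{\mathcal C}\ge\eta^N/N=8\theta_1$. In both cases,
$$|q_{\mathcal C}(\theta_1)-\lambda(\theta_1)|\ge\theta_1/G.$$

Let $Z_{\mathcal C}(\theta)$ be the total weight of all rooted spanning trees of $P_\theta^{\mathcal C}$. Then $Z_{\mathcal C}\le N$ and $Z_{\mathcal C}(\theta_1)\ge(\theta_1\eta)^{|\mathcal C|}$. By (T),
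$$E_{\mathcal C}=(\chi+G-1)\,Z_{\mathcal C}\,(q_{\mathcal C}-\lambda)$$
is a polynomial in $\theta$ of degree at most $3|\mathcal C|$. It satisfies $|E_{\mathcal C}|\le GN|q_{\mathcal C}-\lambda|\le GN$.

The product of the $E_{\mathcal C}$ over all sinks has degree at most $3N$. Its absolute value at $\theta_1$ is at least $\eta^{O(N^2)}$. By (P), the same bound holds at some $\theta\in I$. At this $\theta$, every sink therefore satisfies
$$|q_{\mathcal C}-\lambda|\ge b,\qquad\text{where }b=\eta^{O(N^2)}.$$

*Step 3: the bias persists for too long.* Fix this $\theta$, and let $f(x)=\mathbf 1\{\ell(x)=1\}-\lambda$. Put $H=N(2\theta_0\eta)^{-N}$. It bounds the mean time to enter a sink, and all mean hitting times in each $P_\theta^{\mathcal C}$.

The Poisson equation for $f-(q_{\mathcal C}-\lambda)$ under $P_\theta^{\mathcal C}$ has a solution bounded by $H$, obtained by summing until a fixed state is hit. Hence $|\mathbb E_xA_t-t(q_{\mathcal C}-\lambda)|\le2H$ in that chain.

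The true chain leaves a sink with probability at most $2N\eta_{k+1}$ per step. Couple it with the chain that follows $P_\theta^{\mathcal C}$ after entering a sink $\mathcal C$, and condition on the path up to that entrance. For every state $x$, we get
$$\mathbb E_x|A_t|\ge bt-4H-2N\eta_{k+1}t^2.$$

Choose a power of two $t\le\eta^{-O(N^2)}$ such that both $4H$ and the bound in Lemma 8 are at most $bt/4$. The constant $a$ can be fixed large enough that $2N\eta_{k+1}t\le b/4$. Then $\mathbb E_x|A_t|\ge bt/2$ for every $x$.

Lemma 1 gives $\mathbb E|A_T|\le L\sqrt T$, so Lemma 8 forces $T<t\le1/\eta_{2N}$. Hence
$$\log T\le(aN^2)^{2N}\log(LN)\le N^{CN}\log L.\qquad∎$$

### C.3 Proof of Theorem 5

Put $\epsilon=\mathrm{Reg}_{\infty,T}(\pi,\mathcal H)+1/T$ and $\delta=12N\epsilon^{1/6}$. We may assume $\delta\le1/4$, since otherwise the claim is immediate.

Let all groups but the first be Bernoulli$(1/2)$, and put $\kappa=4/(G-1)$. Write $v(F)$ for the variance of $F$. By Lemmas 1 and 6,
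$$|U(F)/V(F)-\kappa v(F)|\le8\delta\qquad\text{for }F\in\mathcal H.\tag{8}$$
The polynomials $U,V$ have nonnegative coefficients and degree at most $N$. Increasing each transition probability by a factor of at most $r\ge1$ therefore increases each of them by a factor of at most $r^N$.

*Extrapolation.* Let $n=N^{aN^2}$ for a large integer constant $a$, and let $b=1-2\sqrt{v_0}$. For any distribution $F$ on $[0,1]$, define
$$F^\circ=(1-b)\,\mathrm{Bernoulli}(1/2)+b\,\mathrm{Uniform}\{1/n,\dots,n/n\},\qquad F_s=(1-s)F+sF^\circ.$$
Variance is concave under mixtures, so $F_{s'}\in\mathcal H$ for $s'\in[1-b,1]$.

Fix $s=n^{-3}$. For such $s'$, we have $F_{s'}\le F_s/s$ as measures, and so $0<V(F_{s'})\le s^{-N}V(F_s)$. The function $s'\mapsto(U-\kappa vV)(F_{s'})$ is a polynomial of degree at most $N+2$. By (8) and (P),
$$|U(F_s)/V(F_s)-\kappa v(F_s)|\le C^N\delta n^{3N}.\tag{9}$$

*Two values that the policy confuses.* For a grid point $y$, let $F^y$ denote $F_s$ when $F$ is the point mass at $y$. Then $sF^\circ\le F^y\le(n/b)F^\circ$. So each of the at most $N^2$ transition probabilities either vanishes for all $y$ or stays in a range of ratio $n^4/b$.

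Sort each probability into dyadic intervals. There are at most $(1+\log_2(n^4/b))^{N^2}$ resulting patterns, which is less than $n$ for large $a$. Hence there are grid points $y\ne y'$ for which all transition probabilities agree within a factor of $2$. The mixture $\bar F=(F^y+F^{y'})/2$ then satisfies
$$U(\bar F)/V(\bar F)\le4^N\,U(F^y)/V(F^y).$$

On the other hand, $v(F^y)\le n^{-3}$ and $v(\bar F)\ge1/(8n^2)$. Applying (9) to both distributions gives
$$\frac\kappa{8n^2}\le\frac{4^N\kappa}{n^3}+C^N\delta n^{3N}.$$
For large $a$, we have $n\ge16\cdot4^N$. Therefore $\delta\ge C^{-N}n^{-3N-2}$, which gives $\log(1/\epsilon)\le CN^3\log N$. ∎
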